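# SHARP ASYMPTOTIC SAMPLE COMPLEXITY OF BEST-LLM IDENTIFICATION OVER MANY HETEROGENEOUS TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many comparisons are needed to identify the task-averaged best LLM when tasks are numerous and no shared parameter links them. Each of $J$ tasks has its own multinomial logit utilities, lying in a known bounded range. Tasks arrive at random, uniformly within each of a fixed number of categories, and only the winner of each comparison is observed. For utilities drawn from any fixed distribution with a unique best LLM, we prove matching upper and lower bounds, including the leading constant, as $J\to\infty$ and $\delta\to0$ at any relative rate. When $\log(1/\delta)=o(J)$, the sample complexity is

$$\big(k!\log(1/\delta)/\Gamma_0\big)^{1/k}\,J^{1-1/k}.$$

Here $k$ is the number of visits per task needed to exclude every wrong answer, and $\Gamma_0$ is the value of a game over decision trees of depth $k$. Every integer $k\ge1$ occurs. When $\log(1/\delta)$ is proportional to $J$, a control problem for a single task gives the answer. Its value interpolates between the formula above and the classical characteristic time, which applies when $\log(1/\delta)\gg J$. For every $\varepsilon\in(0,1)$, one policy that is $\delta$-correct for all admissible utilities comes within a factor $(1+\varepsilon)^2$ of the lower bound in all three regimes, without knowing their distribution. We make no claim of computational efficiency.

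## 1 INTRODUCTION

An evaluation platform receives a task, shows the responses of a few LLMs, and records the preferred one. It eventually has to name the LLM with the highest utility averaged over tasks. The platform controls which LLMs are compared, but it cannot control which task comes next.

Anonymous (2027) formulates this as fixed-confidence pure exploration. In that work a shared parameter couples the tasks, the number of tasks is fixed, and a Fisher-geometric separation criterion measures difficulty as $\delta\to0$. Its Arena environment has two tasks, code and non-code, so all prompts in a category are assigned the same utilities. In practice a category contains many prompts, on which the LLMs may perform very differently. This raises our question:

*How many comparisons does it take to certify the task-averaged best LLM when each of many randomly arriving tasks may have its own utilities?*

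There are three obstacles. First, average utility is a nonlinear function of the winning probabilities, so one comparison per task need not identify the best LLM. Second, repeated comparisons on a task cannot be requested; they occur only when that task happens to return. Third, with fewer comparisons than tasks, the individual utilities cannot be estimated, so the allocation cannot be based on estimates of them.

Let $L=\log(1/\delta)$. We describe an environment by its *profile*, the distribution of utility vectors within each category. Its *order* $k$ is the smallest number of comparisons per task whose joint laws determine the best LLM. With uniform arrivals and $n\ll J$ rounds, about $n^k/(k!J^{k-1})$ tasks are visited $k$ times. We prove that each such task supplies $\Gamma_0$ nats against the hardest alternatives under the best design, and that the other visits supply a negligible amount. More generally, the optimal number of comparisons is asymptotic to

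$$
n^*=\begin{cases}(k!L/\Gamma_0)^{1/k}J^{1-1/k}, & L/J\to0 \quad\text{(regime I)},\\[2pt] J\,t_\nu(\alpha), & L/J\to\alpha\in(0,\infty)\quad\text{(regime II)},\\[2pt] L/\Gamma_\infty, & L/J\to\infty\quad\text{(regime III)}.\end{cases}\tag{1}
$$

The quantities in (1) are defined in Section 4. Regime III is the familiar one. In regime I with $k\ge2$, the familiar formula is too small by a factor of order $(J/L)^{1-1/k}$, and the cost grows only as the $k$-th root of $\log(1/\delta)$.

Our contributions are as follows. (i) We prove the lower bound (1) for every $\delta$-correct policy, even one that knows the profile. (ii) We construct SCAN-CERTIFY, which attains (1) up to a factor arbitrarily close to one without knowing the profile or its order. (iii) We show that a single function $t_\nu$ covers all three regimes. (iv) We show that every order occurs, and that sufficiently predictive categories reduce the order to at most two.

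Throughout, the number of LLMs, the utility range and the category structure are fixed. The lower bound concerns utilities drawn from the profile. The correctness guarantee and the upper bound concern fixed utilities.

## 2 RELATED WORK AND OUR DISTINCTIONS

**Fixed-confidence pure exploration.** The max–min characterization of sample complexity goes back to Chernoff (1959) and Garivier & Kaufmann (2016). Later work treats contexts (Kato & Ariu, 2021; Russac et al., 2021), pairwise feedback (Goldberger & Rudi, 2026), and general testing problems (Degenne & Serré, 2026). These asymptotic results hold the instance fixed. Our regime III uses their change-of-measure argument, while regimes I and II have different answers. Averaging over instances that differ by a relabeling is standard in instance-wise lower bounds; see, for example, Aronow et al. (2026).

**Heterogeneous preferences.** Gölz et al. (2025) show that one pairwise comparison per user cannot identify the alternative of highest average utility. Closest to our work, Aiyer & Shao (2026) ask how many repeated pairwise comparisons are needed to recover the average-utility ranking under heterogeneous utilities. We study the total stopping time when repetitions occur only by chance, and determine its leading constant for each profile. Anonymous (2027) and Li et al. (2026) instead assume linear or low-rank structure across tasks. Our policies must be correct without such structure.

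**Inference from few samples.** Moment matching and collision counting are established tools for large alphabets (Raskhodnikova et al., 2009; Wu & Yang, 2016) and for populations of Bernoulli parameters (Tian et al., 2017). The exponent $1-1/k$ appears in Rényi entropy estimation (Acharya et al., 2015). The rate $\sqrt{J\log(1/\delta)}$ appears in uniformity testing (Huang & Meyn, 2013; Diakonikolas et al., 2018). We borrow these ideas. We also use the optimality condition for mixture likelihoods (Lindsay, 1983) to construct tests, as in Grünwald et al. (2024). Our contribution is the sharp law (1) for sequential identification with adaptively chosen comparisons.

## 3 PROBLEM FORMULATION

**Tasks and feedback.** There are $N\ge2$ LLMs. A *slate* is a set of $K$ of them, where $2\le K\le N$, and $\mathcal S$ is the set of slates. Task $j\in[J]$ has an unknown utility vector $u_j$ in

$$\mathcal U=\Big\{u\in\mathbb R^N:\ \textstyle\sum_i u_i=0,\ \max_i u_i-\min_i u_i\le B\Big\},\qquad B>0.$$

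In each round a task $j$ is drawn independently. The learner sees $j$, chooses a slate $S$, and observes the winner $y\in S$ with probability $\rho_{S,y}(u_j)$, where

$$\rho_{S,y}(u)=\frac{e^{u_y}}{\sum_{i\in S}e^{u_i}}\ \ge\ \rho_0:=e^{-B}/K .$$

Each task has a category $z(j)$ in a finite set $\mathcal Z$. Category $z$ contains $f_zJ$ tasks, each arriving with probability $r_z/J$. Here $f_z,r_z>0$ and $\sum_zf_z=\sum_zf_zr_z=1$. We consider values of $J$ for which every $f_zJ$ is an integer. Everything except the utilities is known.

**Tables, profiles and the objective.** A *table* is $\mathbf u=(u_j)_{j\le J}\in\mathcal U^J$. A *profile* is a family $\nu=(\nu_z)$ of probability measures on $\mathcal U$. The profile $\nu^{\mathbf u}$ of a table consists of its empirical distributions within categories. The task-averaged utility of LLM $i$ is $\sum_zf_zr_z\int u_i\,d\nu_z$, and a best LLM maximizes it.

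A policy stops after $\tau$ rounds and names an LLM. It is *$\delta$-correct* if, on every table, the probability that it stops and names an LLM that is not best is at most $\delta$. We take $\delta\le1/16$. We write $\mathbb P_{\mathbf u}$ for a fixed table, and $\mathbb P_\nu$ when the table is first drawn with independent entries $u_j\sim\nu_{z(j)}$.

Fix a profile $\nu$ with a unique best LLM $i^*$. For $i\ne i^*$, put $d_i(u)=u_i-u_{i^*}$ and

$$\mathrm{Alt}_i=\Big\{\nu':\ \textstyle\sum_zf_zr_z\int d_i\,d\nu'_z\ge0\Big\},\qquad \mathrm{Alt}=\bigcup_{i\ne i^*}\mathrm{Alt}_i .$$

Fix $v^i\in\mathcal U$ with $d_i(v^i)=B$. Constants below may depend on $\nu$, on the fixed model parameters and on tolerances, but not on $J$, $\delta$ or the table.

**Histories and moments.** A *history* $h$ is a finite sequence of slate–winner pairs, and $|h|$ is its length. Define

$$\rho_h(u)=\prod_{(S,y)\in h}\rho_{S,y}(u),\qquad \nu_z(h)=\int\rho_h\,d\nu_z,\qquad \|\nu-\nu'\|_m=\max_{z,\,|h|\le m}|\nu_z(h)-\nu'_z(h)|.$$

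The functions $\rho_h$ span an algebra that contains the constants and separates points of $\mathcal U$. By the Stone–Weierstrass theorem, these seminorms generate the weak topology on the compact set of profiles.

Let $H_j$ be the history observed on task $j$. Under $\mathbb P_\nu$, the likelihood of the data is $\prod_j\nu_{z(j)}(H_j)$ times factors that do not depend on $\nu$. In particular, given the whole past, a task in category $z$ with history $h$ returns $y$ on slate $S$ with probability

$$\nu_z(h,S,y)/\nu_z(h)\in[\rho_0,1].\tag{2}$$

## 4 INFORMATION-THEORETIC CHARACTERIZATION AND COLLISION GEOMETRY

**Rare revisits.** The *order* of $\nu$ is

$$k=k(\nu)=\min\{m\ge1:\ \|\nu-\nu'\|_m>0\text{ for all }\nu'\in\mathrm{Alt}\}.$$

It is finite by Proposition 4(a). The set $\mathcal A=\{\nu'\in\mathrm{Alt}:\|\nu-\nu'\|_{k-1}=0\}$ is nonempty and compact. It contains the alternatives that $k-1$ visits per task cannot reveal.

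A *tree* chooses $k$ slates in succession, each as a function of the earlier winners. Let $\pi=(\pi_z)$ assign a distribution over trees to each category. For $|h|=k$, let $\pi_z(h)$ be the probability that the tree asks the slates of $h$ when given the winners of $h$. Define

$$D_\pi(\nu')=\sum_zf_zr_z^k\sum_{|h|=k}\pi_z(h)\nu_z(h)\log\frac{\nu_z(h)}{\nu'_z(h)},\qquad \Gamma_0=\max_\pi\min_{\nu'\in\mathcal A}D_\pi(\nu').$$

**A bounded number of visits per task.** A *batch of duration $t$* attaches successive rounds to the points of a Poisson process of rate $J$ on $[0,t]$. It uses $\mathrm{Poisson}(tJ)$ rounds, and the tasks are visited by independent Poisson processes of rates $r_{z(j)}$. Histories are counted from the start of the batch.

A *local rule* chooses each slate using only the current task's category, its visit times and history so far, and randomness private to that task. Under a local rule, a task with utility $u$ has final history $H=h$ with probability $a_z(h)\rho_h(u)$, where $a_z$ does not depend on $u$. Put $Q_z(h)=a_z(h)\nu_z(h)$. Let $\mathcal Q_t$ be the convex set of all families $Q=(Q_z)$ obtained in this way. For $s\ge0$, define

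$$G_i(Q,s,\nu')=\sum_zf_z\,\mathbb E_{H\sim Q_z}\log\frac{\nu_z(H)}{\int\rho_H(u)e^{s r_zd_i(u)}\,\nu'_z(du)},$$

$$R(t)=\sup_{Q\in\mathcal Q_t}\ \min_{i\ne i^*}\ \sup_{s\ge0}\ \min_{\nu'}G_i(Q,s,\nu'),\qquad t_\nu(\alpha)=\inf\{t>0:R(t)\ge\alpha\}.$$

The inner minimum is over all profiles. The multiplier $s$ enforces the constraint that LLM $i$ overtakes $i^*$ on the table.

**Many visits per task.** Let $\mathrm{KL}_S(u,v)$ be the divergence between the winner distributions on $S$ under $u$ and $v$. Define

$$\Gamma_\infty=\sup_w\inf_{i,\lambda}\ \sum_zf_zr_z\int\sum_Sw_{z,S}(u)\,\mathrm{KL}_S(u,\lambda_z(u))\,\nu_z(du).$$

Here $w_z:\mathcal U\to\Delta(\mathcal S)$ and $\lambda_z:\mathcal U\to\mathcal U$ are measurable, $i\neq i^*$, and $\sum_zf_zr_z\int d_i(\lambda_z(u))\,\nu_z(du)>0$. Thus $1/\Gamma_\infty$ is the usual characteristic time, written for a population of tasks.

**Lemma 1 (Rates).** *The constants $\Gamma_0$ and $\Gamma_\infty$ are positive and finite. Moreover,*

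$$0<R(t)\le t\log(1/\rho_0),\qquad R(t_1+t_2)\ge R(t_1)+R(t_2),\qquad \liminf_{t\to\infty}R(t)/t\ge\Gamma_\infty .$$

Hence $R$ is strictly increasing and unbounded, and $t_\nu$ is positive, finite and continuous.

**Theorem 1 (Lower bound).** *Let $\nu$ have a unique best LLM, and let $J\to\infty$ and $\delta\to0$ in one of the regimes of (1). For every $\varepsilon\in(0,1)$ and every sequence of $\delta$-correct policies, which may depend on $\nu$,*

$$\mathbb P_\nu\big(\tau\le(1-\varepsilon)n^*\big)\to0 .$$

The policies may coordinate their choices across tasks arbitrarily. The theorem shows that such coordination cannot improve on the best rule for a single task.

## 5 SCAN-CERTIFY: PROFILE-ADAPTIVE IDENTIFICATION

**Moment estimation.** For $m\ge1$ and $M\ge1$, the routine $\mathrm{Est}(m,M)$ runs $b=\lceil M/J\rceil$ batches of duration $t=(M/(bJ))^{1/m}$ with uniformly random slates. To estimate $\nu^{\mathbf u}_z(h)$ for $1\le|h|\le m$, it counts the histories in category $z$ that begin with $h$. It divides this count by

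$$b f_zJ\,|\mathcal S|^{-|h|}\,\mathbb P(\mathrm{Poisson}(r_zt)\ge|h|)\tag{3}$$

and clips the result to $[0,1]$. Call the array of estimates $\hat\nu$.

**Lemma 2 (Moment estimates).** *$\mathrm{Est}(m,M)$ uses a Poisson number of rounds with mean at most $\chi_m(M):=J^{1-1/m}M^{1/m}+2M$. There are known constants $\kappa_m>0$ and $C_m\ge1$ such that, for every table and every $\eta>0$,*

$$\mathbb P_{\mathbf u}(\|\hat\nu-\nu^{\mathbf u}\|_m>\eta)\le C_me^{-\kappa_m\eta^2M}.$$

**Scanning all orders.** The routine SCAN gives thread $m\ge1$ the rounds whose index is an odd multiple of $2^{m-1}$. Thread $m$ runs $\mathrm{Est}(m,2^\ell)$ for levels $\ell=1,2,\dots$. For $x>0$, put

$$\eta_{m,\ell}(x)=\sqrt{\frac{x+m+\ell+\log C_m}{\kappa_m2^\ell}} .$$

Let $\mathcal R_n(x)$ be the set of tables whose profile is within $\eta_{m,\ell}(x)$, in $\|\cdot\|_m$, of every estimate completed in the first $n$ rounds of SCAN. By Lemma 2 and a union bound,

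$$\mathbb P_{\mathbf u}(\mathbf u\in\mathcal R_n(x)\text{ for all }n)\ge1-e^{-x}.\tag{4}$$

**Certification.** A *test of length $n$* uses at most $n$ fresh rounds and then names an LLM or abstains. On every table, it must name an LLM that is not best with probability at most $\delta/2$. The algorithm uses a low-confidence region to choose a test. A high-confidence region provides a safeguard.

**Algorithm 1** SCAN-CERTIFY$(\delta,\varepsilon)$

For $n=1,2,\dots$:

1. Play round $n$ of SCAN.
2. If some LLM is best on every table in $\mathcal R_n(L+\log2)$, stop and name it.
3. If no test has been run, look for a test of length at most $n/\varepsilon$ that abstains with probability at most $L^{-1/2}$ on every table in $\mathcal R_n(\sqrt L)$. If one exists, run it. If it names an LLM, stop and name that LLM.

Step 3 is an information-theoretic search. The analysis needs only the two explicit families of tests in Appendix C.1.

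**Proposition 1 (Correctness and safeguard).** *SCAN-CERTIFY is $\delta$-correct. Let $\gamma=\min_{\nu'\in\mathrm{Alt}}\|\nu-\nu'\|_k>0$. There is a constant $C$ such that, for all $J$, all $\delta\le1/16$ and all tables with $\|\nu^{\mathbf u}-\nu\|_k\le\gamma/4$,*

$$(\mathbb E_{\mathbf u}\tau^2)^{1/2}\le C\,\chi_k(L).$$

## 6 THEORETICAL GUARANTEES

**Tests tailored to a profile.** The next result attains the sharp constant when the profile is approximately known.

**Proposition 2 (Tailored tests).** *Fix $\nu$ with a unique best LLM, $\varepsilon\in(0,1)$, and a sequence in one of the regimes of (1). There are $m_0\ge1$ and $\eta_0>0$, with $m_0=k$ in regime I, such that the following holds far enough along the sequence. Some test of length at most $(1+\varepsilon)n^*$ abstains with probability $O(1/L)$, uniformly over tables with $\|\nu^{\mathbf u}-\nu\|_{m_0}\le\eta_0$.*

**Sharp sample complexity.** SCAN locates such a neighborhood in $o(n^*)$ rounds, which gives the upper bound.

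**Theorem 2 (Upper bound).** *Fix $\varepsilon\in(0,1)$. Let $J\to\infty$ and $\delta\to0$ in one of the regimes of (1). For every sequence of tables whose profiles converge weakly to a profile $\nu$ with a unique best LLM, SCAN-CERTIFY satisfies*

$$\limsup\ \mathbb E_{\mathbf u}[\tau]/n^*\le(1+\varepsilon)^2 .$$

The profile of a table drawn from $\nu$ converges to $\nu$ in probability. Theorems 1 and 2 therefore match on all but a vanishing fraction of these tables.

**Corollary 1 (One law for all regimes).** *We have $t_\nu(\alpha)\sim(k!\alpha/\Gamma_0)^{1/k}$ as $\alpha\to0$, and $t_\nu(\alpha)\sim\alpha/\Gamma_\infty$ as $\alpha\to\infty$. Consequently, Theorems 1 and 2 hold with*

$$n^*=J\,t_\nu\big(\log(1/\delta)/J\big)$$

*along every sequence with $J\to\infty$ and $\delta\to0$.*

**Fixed confidence.** The exponents do not require $\delta\to0$. The following bound matches Proposition 1 up to a constant factor.

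**Proposition 3 (Fixed $\delta$).** *For each $\nu$ with a unique best LLM, there are $c>0$ and $J_0$ with the following property. If $J\ge J_0$, $\delta\le1/16$ and $L\le cJ$, then every $\delta$-correct policy satisfies*

$$\mathbb P_\nu\big(\tau>cJ^{1-1/k}L^{1/k}\big)\ge1/2 .$$

## 7 THE ORDER IN CONCRETE ENVIRONMENTS

### 7.1 WHAT DETERMINES THE EXPONENT

**Proposition 4 (Order).** *Let $\Delta>0$ be the task-averaged gap between the best and second-best LLMs under $\nu$.*

*(a) $k\le\lceil\rho_0^{-1}\log(2/(\rho_0\Delta))\rceil$.*

*(b) If every $\nu_z$ has at most $m$ support points, then $k\le2m$.*

*(c) If $\mathrm{Var}_{\nu_z}(\rho_{S,y})<\rho_0^2\Delta$ for all $z,S,y$, then $k\le2$.*

*(d) With $N=K=2$ and one category, every positive integer is the order of some profile.*

Part (a) is the standard polynomial-approximation argument. Part (c) describes the value of task features. Categories that predict winning probabilities with root-mean-square error below $\rho_0\sqrt\Delta$ reduce the cost to $O(\sqrt{JL}+L)$, although the policy never assumes that the predictions are accurate.

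### 7.2 THE COST OF RULING OUT HIDDEN HETEROGENEITY

The square-root cost can be unavoidable even when all tasks are identical.

**Proposition 5 (Identical tasks).** *Let $N=K=2$, with one category, and suppose that LLM 1 has utility advantage $\Delta$ on every task. For small $\Delta>0$, the order is two. In regime I, $n^*=c(\Delta)\sqrt{J\log(1/\delta)}$, where*

$$c(\Delta)\sim\frac{2\,(B-2\tanh(B/2))}{\Delta\,\tanh^2(B/2)}\qquad\text{as }\Delta\to0 .$$

A learner allowed to assume that the tasks are identical has characteristic time asymptotic to $8/\Delta^2$, regardless of $J$. Without that assumption, it must exclude a small group of tasks on which LLM 2 is far better.

## A PROOFS FOR SECTION 4

We use the following case of Sion's (1958) theorem. Let a function on a product of two convex sets be continuous and convex in its first argument, and continuous and concave in its second. If one of the sets is compact, then the infimum over the first and the supremum over the second may be exchanged.

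The function $G_i$ is convex in $\nu'$ and concave in $s$. Its integrand has absolute value at most $|H|\log(1/\rho_0)+sr_zB$, and $|H|$ is Poisson. Thus $G_i$ is continuous in each argument, and

$$\sup_{s\ge0}\min_{\nu'}G_i=\min_{\nu'}\sup_{s\ge0}G_i.\tag{5}$$

### A.1 PROOF OF LEMMA 1: RATES

**Lemma S1 (Scores).** *Fix a local rule with law $Q$, a competitor $i$, and $s\ge0$. There are functions $\phi_z$ with $|\phi_z(h)|\le C(1+|h|)$ and $\sum_zf_z\mathbb E_{Q_z}\phi_z=\min_{\nu'}G_i(Q,s,\nu')$ such that, for a task in category $z$ with any utility $u\in\mathcal U$,*

$$\mathbb E_u e^{\phi_z}\le e^{-sr_zd_i(u)}.\tag{6}$$

*Conversely, integrable functions $\phi_z$ of the task's entire observed path that satisfy (6) obey $\sum_zf_z\mathbb E_{\nu_z}\phi_z\le\min_{\nu'}G_i(Q,s,\nu')$.*

*Proof.* Write $Z_z(h)=\int\rho_he^{sr_zd_i}d\nu'_z$. Take a minimizing $\nu'$ and set $\phi_z(h)=\log(\nu_z(h)/Z_z(h))$. The derivative of $G_i$ as $\nu'_z$ moves toward the point mass at $u$ is nonnegative, so

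$$\sum_hQ_z(h)\frac{\rho_h(u)e^{sr_zd_i(u)}}{Z_z(h)}\le1 .$$

Differentiation is justified because the ratio is at most $C\rho_0^{-|h|}$. Substituting $Q_z(h)=a_z(h)\nu_z(h)$ gives (6).

For the converse, let $\nu'$ be arbitrary. The likelihood ratio of the path under $u$ and under $\nu_z$ is $\rho_H(u)/\nu_z(H)$. By Jensen's inequality,

$$\mathbb E_{\nu_z}\Big[\phi_z-\log\frac{\nu_z(H)}{Z_z(H)}\Big]\le\log\int e^{sr_zd_i(u)}\,\mathbb E_ue^{\phi_z}\,\nu'_z(du)\le0 .\qquad\square$$

*Proof of Lemma 1.*

**Step 1: The constants.** Both are finite because $\rho_{S,y}\ge\rho_0$. For uniformly random trees, $D_\pi$ is continuous and positive on the compact set $\mathcal A$, so $\Gamma_0>0$.

On $\mathcal U^2$, strong convexity gives $\sum_S\mathrm{KL}_S(u,v)\ge c\|u-v\|_2^2$. The constraint on $\lambda$ keeps the mean displacement $\|u-\lambda_z(u)\|_2$ bounded away from zero. Uniform $w$ therefore shows that $\Gamma_\infty>0$.

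**Step 2: Bounds on $R$.** Taking each $\nu'_z$ to be the point mass at $v^i$ gives $R(t)\le t\log(1/\rho_0)$.

For positivity, use uniform slates, so that $a_z(h)>0$ for all $h$. By (5), it suffices to show that $\sup_sG_i>0$ for each $\nu'$. At $s=0$, $G_i$ is a weighted sum of KL divergences, and it is positive unless $\nu'=\nu$. If $\nu'=\nu$, its derivative at $s=0$ is $-\sum_zf_zr_z\int d_i\,d\nu_z>0$.

For superadditivity, run one rule for time $t_1$ and a second rule, started afresh, for time $t_2$. The sum of their scores satisfies (6) with the sum of their multipliers. Apply the converse in Lemma S1.

**Step 3: Large $t$.** Fix $\varepsilon>0$. The payoff defining $\Gamma_\infty$ is uniformly Lipschitz in $w$ for the $L^1(\nu)$ norm. We can therefore choose a continuous $w$ with value greater than $\Gamma_\infty-\varepsilon$. The problem in $\lambda$ is convex, and $\lambda\equiv v^i$ is strictly feasible. Lagrange duality gives $\sigma_i\ge0$ such that

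$$\sum_zf_zr_z\int\min_{v\in\mathcal U}\Big[\sum_Sw_{z,S}(u)\mathrm{KL}_S(u,v)-\sigma_id_i(v)\Big]\nu_z(du)\ge\Gamma_\infty-\varepsilon.\tag{7}$$

Consider the rule that uses uniform slates until time $\sqrt t$, forms a consistent estimate $\hat u$ from the task's winning frequencies, and then draws slates from $w_z(\hat u)$. Let $U\sim\nu_z$ be the task's utility. Bounding the integral in $G_i$ by its largest integrand gives, for every $\nu'$,

$$G_i(Q,\sigma_it,\nu')\ge\sum_zf_z\Big\{\mathbb E\min_v\Big[\log\frac{\rho_H(U)}{\rho_H(v)}-\sigma_itr_zd_i(v)\Big]-I_z(U;H)\Big\}.$$

The vector of counts of the pairs $(S,y)$ is sufficient for $U$. Hence the mutual information $I_z(U;H)$ is at most its entropy, which is $O(\log t)$. Divided by $t$, these counts converge in $L^1$ to $r_zw_{z,S}(U)\rho_{S,y}(U)$. The right side divided by $t$ therefore converges to the left side of (7). □

### A.2 EMPIRICAL HISTORIES UNDER ARBITRARY POLICIES

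Give families of history laws the norm $\sum_{z,h}(1+|h|)|Q_z(h)|$. The closure $\overline{\mathcal Q}_t$ is compact, because lengths have fixed Poisson laws and there are finitely many histories of each length.

**Lemma S2 (Reduction to local rules).** *Fix $t$ and run any policy through a batch of duration $t$. Let $\hat Q_z$ be the empirical law of the histories in category $z$. Under $\mathbb P_\nu$, $\mathrm{dist}(\hat Q,\mathcal Q_t)\to0$ in probability as $J\to\infty$.*

*Proof.* Given bounded functions $\phi_z$, solve backward from $V_z(t,h)=\phi_z(h)$ the equation

$$-\partial_{t'}V_z(t',h)=r_z\Big[\max_S\sum_{y\in S}\frac{\nu_z(h,S,y)}{\nu_z(h)}V_z(t',(h,S,y))-V_z(t',h)\Big].$$

Its right side is Lipschitz in the supremum norm, so a bounded solution exists. Under the local rule that chooses a maximizing slate, $V_z$ evaluated along the history is a martingale. Hence $V_z(0,\varnothing)=\mathbb E_{Q_z}\phi_z$ for some $Q\in\mathcal Q_t$.

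Under an arbitrary policy, (2) shows that $J^{-1}\sum_jV_{z(j)}(t',H_j(t'))$ is a supermartingale. Its jumps have size $O(1/J)$ and occur at rate $J$, so its martingale part has variance $O(1/J)$. Thus

$$\sum_zf_z\mathbb E_{\hat Q_z}\phi_z\le\sup_{Q\in\mathcal Q_t}\sum_zf_z\mathbb E_{Q_z}\phi_z+o_{\mathbb P}(1).$$

Apply this to finite nets of functions supported on $|h|\le m$. By convexity and finite-dimensional separation, the restriction of $\hat Q$ to these histories approaches the restriction of $\mathcal Q_t$. The expected norm of the remaining coordinates tends to zero as $m\to\infty$, uniformly in $J$ and the policy. □

### A.3 PROOF OF THEOREM 1: LOWER BOUND

Run the policy through a batch with $tJ=(1-\varepsilon/2)n^*$, continuing with a fixed slate after it stops. The batch contains at least $(1-\varepsilon)n^*$ rounds with probability tending to one. Let $E$ be the event that the policy stops within the batch and names $i^*$. With probability tending to one, $i^*$ is the unique best LLM on the drawn table. Since $\delta\to0$, it suffices to prove that $\mathbb P_\nu(E)\to0$.

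#### A.3.1 Regime I

Here $t\to0$ and $Jt^k/k!=(1-\varepsilon/2)^kL/\Gamma_0$.

**Step 1: Alternatives.** Apply the finite minimax theorem to the trees and a fine net of $\mathcal A$. This gives finitely many $\nu^l\in\mathcal A$ and probability weights $\mu_l$ with

$$\max_\pi\sum_l\mu_lD_\pi(\nu^l)\le(1+\varepsilon/4)\Gamma_0.\tag{8}$$

Suppose $\nu^l\in\mathrm{Alt}_i$. Put $\eta=\sqrt{2\max_zr_z\cdot L/J}\to0$. Obtain $\tilde\nu^l$ by mixing each $\nu^l_z$ with the point mass at $v^i$, giving the latter weight $\eta$.

For a table drawn from $\tilde\nu^l$, the average advantage of $i$ over $i^*$ has expectation at least $\eta B$. By Hoeffding's inequality, this advantage is nonpositive with probability at most $\exp(-\eta^2J/(2\max_zr_z))=\delta$. Therefore

$$\mathbb P_{\tilde\nu^l}(E)\le2\delta.\tag{9}$$

**Step 2: Only $k$-th visits contribute.** Let $\Lambda_l$ be the log-likelihood ratio of $\mathbb P_\nu$ against $\mathbb P_{\tilde\nu^l}$ over the batch. By (2), it is a sum of bounded increments. Classify them by whether the current task is being visited for the $k$-th time, fewer times, or more times.

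- Before the $k$-th visit, moment matching makes each increment $O(\eta)$. Its conditional mean is a KL divergence of size $O(\eta^2)$. The sum of these increments has conditional means and variances totaling $O(tJ\eta^2)=O(tL)$ in expectation, so it is $o_{\mathbb P}(L)$.
- The expected number of visits after the $k$-th is $O(Jt^{k+1})=o(L)$.
- A $k$-th visit that completes history $h$ contributes $\log(\nu_z(h)/\nu^l_z(h))+O(\eta)$.

Let $\mathcal J$ be the set of tasks visited at least $k$ times. By independence of the Poisson counts, its size in category $z$ is $(1+o_{\mathbb P}(1))Jf_z(r_zt)^k/k!$. In particular, $|\mathcal J|=O_{\mathbb P}(L)$. For $|h|=k$, define $V_z(h)=\sum_l\mu_l\log(\nu_z(h)/\nu^l_z(h))$. Writing $H_j|_k$ for the first $k$ entries of $H_j$, we have

$$\sum_l\mu_l\Lambda_l=\sum_{j\in\mathcal J}V_{z(j)}(H_j|_k)+o_{\mathbb P}(L).$$

**Step 3: Adaptive choices cannot beat a tree.** For $|h|<k$, define recursively

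$$V_z(h)=\max_S\sum_{y\in S}\frac{\nu_z(h,S,y)}{\nu_z(h)}V_z(h,S,y).$$

Backward induction shows that $\sum_zf_zr_z^kV_z(\varnothing)$ equals the left side of (8).

Condition on all arrivals, which fixes $\mathcal J$ and preserves (2). The sum over $j\in\mathcal J$ of $V_{z(j)}$, evaluated at the current history truncated to length $k$, is a supermartingale. It has $k|\mathcal J|$ bounded increments. Its final value is therefore at most its initial value plus $O_{\mathbb P}(\sqrt L)$. Hence

$$\sum_l\mu_l\Lambda_l\le\frac{Jt^k}{k!}(1+\varepsilon/4)\Gamma_0+o_{\mathbb P}(L)\le(1-\varepsilon/4)L+o_{\mathbb P}(L).$$

With probability tending to one, some $\Lambda_l$ is at most $(1-\varepsilon/8)L$. By (9) and change of measure,

$$\mathbb P_\nu\big(E,\ \Lambda_l\le(1-\varepsilon/8)L\big)\le2\delta e^{(1-\varepsilon/8)L}\to0 .$$

Summing over the finitely many $l$ completes this case. □

#### A.3.2 Regime II

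Here $t$ is fixed and $R(t)<\alpha$. Choose $\xi>0$ with $R(t)+5\xi<\alpha$.

**Step 1: An alternative for each history law.** For fixed $s$, the function $Q\mapsto\min_{\nu'}G_i$ is continuous. Thus $Q\mapsto\min_i\sup_s\min_{\nu'}G_i$ is lower semicontinuous, and it is at most $R(t)$ on $\overline{\mathcal Q}_t$.

Fix $Q\in\overline{\mathcal Q}_t$. By (5), there are $i$ and $\nu'$ with $\sup_sG_i(Q,s,\nu')\le R(t)$. Mix a small mass at $v^i$ into each $\nu'_z$. The denominator in $G_i$ shrinks by at most the factor of the retained mass, so we can keep $\sup_sG_i\le R(t)+\xi$.

Put $g(Q,s)=-\partial_sG_i(Q,s,\nu')$. This function is continuous and nondecreasing in $s$. It tends to $B$ as $s\to\infty$, because of the atom at $v^i$. We can therefore choose $s$ such that $g_0:=g(Q,s)>0$ and $sg_0<\xi$: take $s=0$ if $g(Q,0)>0$, and otherwise take $s$ just above the largest zero. Choose a neighborhood $O$ of $Q$ on which

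$$G_i(\cdot,s,\nu')<R(t)+2\xi,\qquad g_0/2<g(\cdot,s)<2g_0 .$$

**Step 2: Change of measure.** Let $X=\sum_jr_{z(j)}d_i(u_j)$. Let $\mathbb P'$ be the subprobability law of the data obtained by drawing the table from $\nu'$ and keeping only the event $X>0$. On such tables $i^*$ is not best, so $\mathbb P'(E)\le\delta$.

Given the data, let $\tilde{\mathbb E}$ draw the $u_j$ independently with laws proportional to $\rho_{H_j}(u)e^{sr_{z(j)}d_i(u)}\nu'_{z(j)}(du)$. Then

$$\frac{d\mathbb P'}{d\mathbb P_\nu}=e^{-JG_i(\hat Q,s,\nu')}\ \tilde{\mathbb E}\big[e^{-sX}\mathbf 1\{X>0\}\big].$$

Under this law, $X$ has mean $Jg(\hat Q,s)$ and variance $O(J)$. If $\hat Q\in O$ and $J$ is large, then $0<X<3g_0J$ with probability at least $1/2$. The likelihood ratio is then at least $\frac12e^{-J(R(t)+5\xi)}$. It follows that

$$\mathbb P_\nu(E,\ \hat Q\in O)\le2\delta e^{J(R(t)+5\xi)}\to0 .$$

Finitely many such neighborhoods cover $\overline{\mathcal Q}_t$. By Lemma S2, their union contains $\hat Q$ with probability tending to one. □

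#### A.3.3 Regime III

The allocations $w$ form a weak-star compact convex set, and the payoff defining $\Gamma_\infty$ is linear and continuous in $w$. Sion's theorem gives finitely many feasible pairs $(i_l,\lambda^l)$ and probability weights $\mu_l$ such that

$$\sum_zf_zr_z\int\max_S\sum_l\mu_l\mathrm{KL}_S(u,\lambda^l_z(u))\,\nu_z(du)<(1+\varepsilon/4)\Gamma_\infty .$$

By the law of large numbers, with probability tending to one the drawn table has two properties. The same inequality holds for $\nu^{\mathbf u}$, and $i_l$ strictly beats $i^*$ on each table $\mathbf u^l=(\lambda^l_{z(j)}(u_j))_j$.

Condition on such a table, and let $\Lambda_l$ be the log-likelihood ratio of $\mathbf u$ against $\mathbf u^l$. The process $\sum_l\mu_l\Lambda_l$ has bounded increments and drift at most $(1+\varepsilon/4)\Gamma_\infty$ per round. Its final value is at most $(1-\varepsilon/4)L+o_{\mathbb P}(L)$. Since $\mathbb P_{\mathbf u^l}(E)\le\delta$, the last argument of Appendix A.3.1 applies. □

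## B PROOFS FOR SECTION 5

### B.1 PROOF OF LEMMA 2: MOMENT ESTIMATES

The expected number of rounds is $btJ$. This equals $J^{1-1/m}M^{1/m}$ if $b=1$, and is at most $bJ\le2M$ otherwise.

Let $A$ denote the quantity (3). The count for $(z,h)$ is a sum of independent Bernoulli variables with total mean $A\nu^{\mathbf u}_z(h)\le A$. Since $t\le1$,

$$\mathbb P(\mathrm{Poisson}(r_zt)\ge|h|)\ge e^{-r_z}(r_zt)^m/m! .$$

Together with $bJt^m=M$, this gives $A\ge3\kappa_mM$ for a known $\kappa_m>0$. For $\eta\le1$, Bernstein's inequality bounds the probability of an error above $\eta$ by $2e^{-A\eta^2/3}$. For $\eta>1$, clipping makes it zero. Take a union bound over $(z,h)$. □

### B.2 PROOF OF PROPOSITION 1: CORRECTNESS AND SAFEGUARD

By (4), step 2 errs with probability at most $\delta/2$. At most one test is run, and it uses fresh rounds. It also errs with probability at most $\delta/2$.

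Let $\tau_0$ be the number of SCAN rounds after which step 2 would stop. Then $\tau\le(1+1/\varepsilon)\tau_0$. Choose $\ell_0$ with $2^{\ell_0}=O(L)$ such that $\eta_{k,\ell}(L+\log2)\le\gamma/4$ for all $\ell\ge\ell_0$.

Suppose that level $\ell\ge\ell_0$ of thread $k$ has estimation error at most $\gamma/4$. Every table in the resulting region has profile within $3\gamma/4$ of $\nu$ in $\|\cdot\|_k$. No such profile belongs to $\mathrm{Alt}$, so step 2 stops. By Lemma 2, this level fails with probability at most $Ce^{-c2^\ell}$.

The number of rounds at level $\ell$ is independent of earlier levels and has $L^2$ norm at most $2\chi_k(2^\ell)$. Thread $k$ receives one round in every $2^k$. Minkowski's inequality gives

$$\|\tau_0\|_2\le C\sum_{\ell\le\ell_0}\chi_k(2^\ell)+C\sum_{\ell>\ell_0}\chi_k(2^\ell)e^{-c2^{\ell-2}}=O(\chi_k(L)).\qquad\square$$

## C PROOFS FOR SECTION 6

### C.1 PROOF OF PROPOSITION 2: TAILORED TESTS

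Choose $\xi>0$ with $(1+\xi)^3<1+\varepsilon$. Each procedure below either names $i^*$ or abstains. It uses a Poisson number of rounds whose mean is eventually at most $(1+\varepsilon')n^*$ for some $\varepsilon'<\varepsilon$. We make it abstain if it would exceed $(1+\varepsilon)n^*$ rounds. This cannot increase its error, and by Chebyshev's inequality it happens with probability $O(1/n^*)=O(1/L)$.

#### C.1.1 Regime I

**Step 1: Scores.** Let $\pi$ attain $\Gamma_0$, and put

$$\mathcal A_i=\{\nu'\in\mathrm{Alt}_i:\|\nu'-\nu\|_{k-1}\le\eta\}.$$

By compactness, we can fix $\eta>0$ so small that $D_\pi\ge\Gamma_0/(1+\xi)$ on every $\mathcal A_i$. For each nonempty $\mathcal A_i$, let $\nu^i$ minimize $D_\pi$ on this convex set. Define $\psi_{z,i}(h)=\log(\nu_z(h)/\nu^i_z(h))$ for $|h|=k$. First-order optimality gives

$$\sum_zf_zr_z^k\Big[\sum_{|h|=k}\pi_z(h)\nu'_z(h)e^{\psi_{z,i}(h)}-1\Big]\le0\qquad\text{for all }\nu'\in\mathcal A_i.\tag{10}$$

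**Step 2: Check the lower moments.** If $k\ge2$, run $\mathrm{Est}(k-1,M_0L)$ and abstain unless $\|\hat\nu-\nu\|_{k-1}\le\eta/2$. For a large constant $M_0$, the estimation error exceeds $\eta/4$ with probability at most $\delta/4$. Thus a table at distance more than $\eta$ from $\nu$ passes with probability at most $\delta/4$. A table at distance at most $\eta/4$ fails with probability at most $\delta/4$. The expected cost is at most $\chi_{k-1}(M_0L)=o(n^*)$.

**Step 3: Use the $k$-fold collisions.** Run a batch with $Jt^k/k!=(1+\xi)^3L/\Gamma_0$, so that $tJ=(1+\xi)^{3/k}n^*$. On each task, follow an independent tree drawn from $\pi_{z(j)}$, and use any slate after its $k$-th visit. Put

$$X_i=\sum_{j:\,|H_j|\ge k}\psi_{z(j),i}(H_j|_k).$$

Name $i^*$ if $X_i\ge(1+\xi)L$ for every nonempty $\mathcal A_i$.

Suppose that $\nu^{\mathbf u}\in\mathcal A_i$. The histories are independent, and a task in category $z$ is visited at least $k$ times with probability $(r_zt)^k/k!+O(t^{k+1})$. Using $\log(1+x)\le x$ and (10),

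$$\log\mathbb E_{\mathbf u}e^{X_i}\le O(Jt^{k+1})=o(L),$$

uniformly over such tables. By Markov's inequality, the probability of naming $i^*$ is eventually at most $\delta/4$. Every table on which $i^*$ is not best is covered by this bound or by Step 2. The procedure is therefore a test.

Now suppose that $\|\nu^{\mathbf u}-\nu\|_k\le\eta_0\le\eta/4$. Then

$$\mathbb E_{\mathbf u}X_i\ge\frac{Jt^k}{k!}\Big(\frac{\Gamma_0}{1+\xi}-C\eta_0-O(t)\Big)\ge(1+\xi)^{3/2}L$$

for small $\eta_0$ and $t$. The variance of $X_i$ is $O(Jt^k)=O(L)$. Chebyshev's inequality gives the abstention bound. □

#### C.1.2 Regimes II and III

Choose a duration $t$, a number $\beta$, and a number of batches $b$ as follows.

- In regime II, take $t=(1+\xi)t_\nu(\alpha)$, any $\beta\in(\alpha,R(t))$, and $b=1$.
- In regime III, use Lemma 1 to fix $t$ with $R(t)>\beta:=t\Gamma_\infty/(1+\xi)$, and take $b=\lceil(1+\xi)L/(J\beta)\rceil$.

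In both cases, $\liminf bJ\beta/L>1$, $bJ=O(L)$, and $btJ\le((1+\xi)^2+o(1))n^*$.

By the definition of $R(t)$ and Lemma S1, there are a local rule, multipliers $s_i$, and scores $\phi_{z,i}$ satisfying (6) whose weighted means under $\nu$ all exceed $\beta$. Run $b$ independent batches with this rule. Let $X_i$ be the sum of the scores $\phi_{z(j),i}(H_j)$ over all tasks and batches. Name $i^*$ if $X_i\ge L+\log2$ for every $i\ne i^*$.

If $i$ beats $i^*$ on the table, independence and (6) give

$$\mathbb E_{\mathbf u}e^{X_i}\le\exp\Big(-bs_i\sum_jr_{z(j)}d_i(u_j)\Big)\le1 .$$

The error probability is thus at most $\delta/2$.

The map $u\mapsto\mathbb E_u\phi_{z,i}$ is continuous, because its series converges uniformly. Hence there are $m_0$ and $\eta_0$ such that $\mathbb E_{\mathbf u}X_i\ge bJ\beta$ whenever $\|\nu^{\mathbf u}-\nu\|_{m_0}\le\eta_0$. The variance of $X_i$ is $O(bJ)=O(L)$. Chebyshev's inequality completes the proof. □

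### C.2 PROOF OF THEOREM 2: UPPER BOUND

Take $m_0$ and $\eta_0$ from Proposition 2, and put $n_1=\lceil\varepsilon(1+\varepsilon)n^*\rceil$. Choose $\ell$ with $L^{3/4}\le2^\ell<2L^{3/4}$.

In each regime, $\chi_{m_0}(2^\ell)=o(n^*)$; in regime I this uses $m_0=k$. By Markov's inequality, thread $m_0$ completes level $\ell$ within $n_1$ SCAN rounds with probability tending to one. Also, $\eta_{m_0,\ell}(\sqrt L)\to0$.

Work on this event and on the event (4) with $x=\sqrt L$. Every table $\mathbf u'\in\mathcal R_{n_1}(\sqrt L)$ eventually satisfies

$$\|\nu^{\mathbf u'}-\nu\|_{m_0}\le2\eta_{m_0,\ell}(\sqrt L)+\|\nu^{\mathbf u}-\nu\|_{m_0}\le\eta_0 .$$

The test of Proposition 2 then qualifies in step 3 at round $n_1$. So by that round, the algorithm has either stopped or launched some test of length at most $n_1/\varepsilon$. If the true table is in the region at launch, that test abstains with conditional probability at most $L^{-1/2}$. Therefore

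$$\mathbb P_{\mathbf u}\big(\tau>(1+1/\varepsilon)n_1\big)\to0 .$$

In every regime, $\chi_k(L)=O(n^*)$. Proposition 1 and the Cauchy–Schwarz inequality give

$$\mathbb E_{\mathbf u}\tau\le(1+1/\varepsilon)n_1+o(n^*)=((1+\varepsilon)^2+o(1))\,n^*.\qquad\square$$

### C.3 PROOF OF COROLLARY 1: ONE LAW FOR ALL REGIMES

Fix $\varepsilon$ and use SCAN-CERTIFY. In each regime, Theorems 1 and 2 show that a table drawn from $\nu$ satisfies

$$1-\varepsilon\le\mathbb E_{\mathbf u}[\tau]/n^*\le(1+2\varepsilon)^2\tag{11}$$

with probability tending to one.

Let $\alpha_l\to0$. For each $l$, set $L=\alpha_lJ$ and choose $J$ so large that $J,L\ge l$ and (11) holds with probability at least $3/4$ for $n^*=Jt_\nu(\alpha_l)$. The resulting sequence lies in regime I. For large $l$, some table therefore satisfies (11) for both values of $n^*$. Since $\varepsilon$ is arbitrary, $t_\nu(\alpha_l)\sim(k!\alpha_l/\Gamma_0)^{1/k}$.

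The same argument with regime III handles $\alpha_l\to\infty$. The last assertion follows because $t_\nu$ is continuous and every sequence has a subsequence in one of the three regimes. □

### C.4 PROOF OF PROPOSITION 3: FIXED $\delta$

Take any $\nu'\in\mathcal A$ and perturb it to $\tilde\nu$ as in Appendix A.3.1. This is possible because $\eta\le1$ when $c$ is small. Let $n=\lfloor cJ^{1-1/k}L^{1/k}\rfloor$, and let $E$ be the event of naming $i^*$ within $n$ rounds. As in (9), $\mathbb P_{\tilde\nu}(E)\le2\delta$.

Each visit before a task's $k$-th contributes $O(\eta^2)$ to the KL divergence of $\mathbb P_\nu$ from $\mathbb P_{\tilde\nu}$. Every other visit contributes $O(1)$. The expected number of the latter is at most

$$\sum_j\binom nk(r_{z(j)}/J)^k=O(n^k/J^{k-1}).$$

The total divergence is therefore at most $CcL$, with $C$ independent of $c\le1$. Data processing gives

$$\mathbb P_\nu(E)\log\frac1{2\delta}\le CcL+\log2 .$$

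For $\delta\le1/16$, this implies $\mathbb P_\nu(E)\le1/3+4Cc/3$. The probability of naming another LLM is at most $1/16$ plus a term that vanishes as $J\to\infty$. Their sum is at most $1/2$ for small $c$ and large $J$. □

## D PROOFS FOR SECTION 7

### D.1 PROOF OF PROPOSITION 4: ORDER

Profiles with $\|\nu-\nu'\|_m=0$ agree on every polynomial of degree at most $m$ in the functions $\rho_{S,y}$. For a slate $S$ containing $i$ and $i^*$, we have $d_i=\log\rho_{S,i}-\log\rho_{S,i^*}$.

**Part (a).** On $[\rho_0,1]$, truncating $-\log x=\sum_{l\ge1}(1-x)^l/l$ after $m$ terms leaves a remainder in $[0,(1-\rho_0)^{m+1}/\rho_0]$. Matching $m$ moments therefore changes the mean of $d_i$ by at most $2(1-\rho_0)^{m+1}/\rho_0$. For the stated $m$, this is less than $\Delta$.

**Part (b).** For each support point $v$ of $\nu_z$, let $P_v(u)=\sum_{S,y}(\rho_{S,y}(u)-\rho_{S,y}(v))^2$. The product of the $P_v$ has degree at most $2m$, is nonnegative, and vanishes exactly on the support. A measure with the same first $2m$ moments must be carried by that support. The products that omit one factor then determine its weights.

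**Part (c).** Let $x=\rho_{S,y}$ have mean $\bar x$ and variance $V$ under $\nu_z$. For every measure with the same first two moments, Taylor's theorem places the mean of $\log x$ in $[\log\bar x-V/(2\rho_0^2),\ \log\bar x]$. Applying this to both terms of $d_i$ shows that its mean changes by less than $\Delta$.

**Part (d).** Identify a task with the winning probability $x\in[x_-,x_+]$ of LLM 1, where $x_\pm=1/(1+e^{\mp B})$. Its utility advantage is $F(x)=\log(x/(1-x))$. The history moments correspond to the ordinary moments of $x$. We use classical moment-space constructions (Karlin & Studden, 1966).

*Odd $k$.* Take nodes $x_-=x_0<\dots<x_k=x_+$ that are symmetric about $1/2$. The divided difference on these nodes is a signed measure with alternating signs that annihilates polynomials of degree below $k$. Let $\nu$ and $\nu'$ be its normalized positive and negative parts. They share their first $k-1$ moments and are mirror images. Since $F^{(k)}>0$,

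$$\int F\,d\nu=-\int F\,d\nu'>0 .$$

So the order of $\nu$ is at least $k$. The polynomial $(x_+-x)\prod_{l\text{ odd},\,l<k}(x-x_l)^2$ has degree $k$, is nonnegative on the interval, and vanishes exactly on the support of $\nu$. Together with Lagrange interpolation, this shows that $k$ moments determine $\nu$. Its order is exactly $k$.

*Even $k=2m$.* Start with a symmetric measure having $m$ interior atoms. A polynomial of degree below $2m$ that is nonnegative on the interval and vanishes at these atoms is zero. The vector of its first $k-1$ moments is therefore interior to the moment space.

Some measure with these moments consequently dominates a multiple of the uniform law. Perturb its density by a bounded function orthogonal to polynomials of degree below $k$, but not to $F$. This shows that $\int F$ is not constant among measures with these moments. By symmetry, its minimum is negative.

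That minimum is convex in the moment vector, and hence continuous in the interior. Shift the atoms slightly to the right. The mean of $F$ becomes positive while the minimum stays negative, so the order is at least $k$. Part (b) gives equality. □

### D.2 PROOF OF PROPOSITION 5: IDENTICAL TASKS

The case $m=1$ above shows that the order is two for small $\Delta$. Put $x_\Delta=1/(1+e^{-\Delta})$. An alternative with mean $x_\Delta$ and variance $V$ changes the probabilities of the four winner sequences by $V,-V,-V,V$. The resulting divergence is increasing in $V$ and equals $(8+o(1))V^2$ as $\Delta,V\to0$. It remains to find the smallest feasible variance $V_*$.

Write

$$F(x)=\Delta+F'(x_\Delta)(x-x_\Delta)+W_\Delta(x)(x-x_\Delta)^2,$$

where $W_\Delta(x)$ is jointly continuous. With $\zeta=2x-1$, we have $W_0(x)=8(\operatorname{artanh}\zeta-\zeta)/\zeta^2$. This is increasing in $\zeta$, so its minimum is

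$$W_0(x_-)=-M_B,\qquad M_B=\frac{4(B-2\tanh(B/2))}{\tanh^2(B/2)}.$$

The constraint $\int F\,d\nu'\le0$ therefore forces $V\ge\Delta/(M_B+o(1))$.

Conversely, put a small mass $\omega$ at $x_-$ and the rest at the point that preserves the mean. The second atom contributes only $O(\omega^2)$ to the variance and to the remainder. A suitable $\omega=O(\Delta)$ thus attains the bound to first order.

Hence $V_*\sim\Delta/M_B$ and $\Gamma_0\sim8\Delta^2/M_B^2$. Finally,

$$c(\Delta)=\sqrt{2/\Gamma_0}\sim\frac{M_B}{2\Delta}.\qquad\square$$
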